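# Beating Bayes under Model Misspecification: A Dichotomy for Jensen Bounds and the Exact Approximability of Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is misspecified, the Bayesian posterior concentrates on one parameter, although an average of several may predict much better. Second-order and multi-sample PAC-Bayes bounds were introduced to recover this loss with tractable algorithms. We study how far this is possible in linear and logistic regression, where fitting a single model is easy.

We prove a dichotomy for all bounds that lie between the predictive cross-entropy and the expected log-loss and satisfy a mild stability condition. Either the bound never improves on the Bayesian limit, or minimizing it within a fixed additive constant is NP-hard. Masegosa's second-order bound is of the first kind. His tighter bound, every PAC$^m$ bound with $m\ge2$, and the objective of predictively oriented posteriors are of the second.

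We also find the exact limit of efficient model averaging in linear regression with an intercept. If the best average gains $G$ nats over Bayes, the gain that can be guaranteed in polynomial time is $0$ for $G\le\frac12$ and $G-\frac12-\frac12\ln(2G)$ for $G>\frac12$, unless NP = RP. Randomizing the intercept attains this curve.

## 1 Introduction

A Bayesian posterior concentrates on the best single model even when every model is wrong [9]. Its predictions can then be much worse than those of a well-chosen mixture of the same models [10].

Masegosa [1] traced this failure to one inequality. The Bayesian posterior minimizes a PAC-Bayes bound on the expected log-loss of a random model, and this loss bounds the loss of the model average only through Jensen's inequality. He proposed to minimize tighter bounds that reward diversity. Later work tightened the bound further [2, 3] and then removed the Jensen gap altogether [4].

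This line of work seeks a posterior that predicts better than Bayes and can still be computed. Each new bound is offered as a compromise between these two goals. We ask whether such a compromise exists, and how much any efficient method can gain.

**Contributions:** We work with linear and logistic regression in arbitrary dimension.

- We characterize the bounds that can improve on Bayes (Lemma 2). The second-order bound of [1] cannot, for any data distribution (Theorem 2). For these models, this answers the question left open in [1] of when its improvement is strict.
- Every stable bound that can improve on Bayes is NP-hard to minimize, and its near-optimal posteriors are hard to sample (Theorem 3). No convexity, smoothness or particular form is assumed, so the result also covers bounds not yet proposed.
- For linear regression we determine the best worst-case gain of any polynomial-time model averaging method, whatever objective it uses (Theorem 4).
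- We give a bound, adapted to Gaussian posteriors, that is tractable and improves on Bayes (Theorem 5). So stability cannot be dropped from the dichotomy.

## 2 Relevant prior work

The bounds we classify come from [1], from PAC$^m$-Bayes [2], and from direct minimization of the predictive log-loss [4, 7, 8]. Methods for the last objective include mean-field Langevin dynamics [4], finite-particle approximations [5] and dual formulations [6]. To our knowledge, this literature has neither a polynomial-time guarantee for these objectives in growing dimension nor a complexity classification of them.

Without a prior, the best model average is the nonparametric maximum likelihood estimator [11]. It has certified algorithms for Gaussian location mixtures on the line [12]. Fitting a mixture of exactly two linear regressions is NP-hard [13]. That result does not cover the convex problem over all mixing distributions, or its upper bounds.

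Our reductions borrow from hardness of approximation. Encoding smooth Label Cover as a linear subspace, testing it with sign vectors, and decoding large coordinates are techniques of Guruswami, Raghavendra, Saket and Wu [16] and of Briët, Regev and Saket [17]. Those works treat specific norms. The new steps here turn an arbitrary nonlinear functional of a distribution into such a test.

The reduction behind Theorem 4 hides the response behind linear equations that are hard to satisfy even approximately. This strategy comes from the hardness of agnostically learning halfspaces [14, 15], and our equations follow the sparse encoding of [18]. Theorem 3 is similar in spirit to the dichotomy for finite-valued constraint satisfaction [19], which optimizes over single assignments on a finite domain.

## 3 Background

An observation defines an affine function $r(\theta)$ of the parameter $\theta\in\mathbb R^d$, which we call its *residual*. Its log-loss is $\ell(r(\theta))$. We consider two models.

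- **Linear regression with unit noise:** $r(\theta)=y-\langle x,\theta\rangle$ and $\ell(r)=r^2/2$. We drop the constant $\frac12\ln2\pi$.
- **Logistic regression with known offsets $o$:** $r(\theta)=y(o+\langle x,\theta\rangle)$ with $y=\pm1$, and $\ell(r)=\ln(1+e^{-r})$.

In both models every affine function is the residual of some observation, and $0<\ell''\le1$. The likelihood $f=e^{-\ell}$ is 1-Lipschitz and has supremum 1.

Let $\nu$ be the data distribution. A *posterior* is any distribution $\rho$ on $\mathbb R^d$ with a finite second moment. Define
$$L(\theta)=\mathbb E_\nu[\ell(r(\theta))],\qquad L^\star=\inf_\theta L(\theta),\qquad CE(\rho)=\mathbb E_\nu\big[-\ln\mathbb E_\rho f(r(\theta))\big].$$
Under standard conditions Bayes concentrates on a minimizer of $L$ [9], so we call $L^\star$ the *Bayesian limit*. The *gain* of $\rho$ is $L^\star-CE(\rho)$.

Unless stated otherwise, $\nu$ is uniform on a data set of $n$ observations. In computational statements this data set has rational entries and is the input. An algorithm can simulate i.i.d. draws from $\nu$, so our lower bounds also apply to learners that only see samples.

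### 3.1 Jensen bounds

For a square-integrable random variable $R$, let
$$\Phi_1[R]=\mathbb E\,\ell(R),\qquad \Phi_\infty[R]=-\ln\mathbb E f(R).$$
A *Jensen bound* is any function $\Phi$ of the law of $R$ such that $\Phi_\infty\le\Phi\le\Phi_1$. It defines the oracle bound
$$B_\Phi(\rho)=\mathbb E_\nu\,\Phi[r(\theta)],\qquad\theta\sim\rho,$$
which satisfies $CE(\rho)\le B_\Phi(\rho)\le\mathbb E_\rho L(\theta)$. The main examples follow, with $R_j$ independent copies of $R$.

| Bound | Definition |
|---|---|
| Second-order [1] | $\Phi_V=\Phi_1-\frac12\operatorname{Var}f(R)$ |
| Tighter second-order [1] | $\Phi_T=\Phi_1-h(\mathbb Ef(R))\operatorname{Var}f(R)$ |
| PAC$^m$ [2] | $\Phi_m=\mathbb E\big[-\ln\frac1m\sum_{j\le m}f(R_j)\big]$ |
| A fraction $\alpha\in(0,1]$ of the gap | $\Phi^\alpha=(1-\alpha)\Phi_1+\alpha\Phi_\infty$ |

Here $h(p)=\frac{\ln p}{(1-p)^2}+\frac1{p(1-p)}$ and $h(1)=\frac12$. The case $\alpha=1$ is the logarithmic objective of [4].

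Our only assumption is that deleting a small fraction of an ensemble raises the bound at most in proportion.

**Assumption 1 (Stability).** For every $B$ there is $C\ge2$ such that, if $\Phi(\mu)\le B$ and $\mu=(1-\eta)\mu'+\eta\mu''$ for laws $\mu',\mu''$ and $\eta\le1/C$, then $\Phi(\mu')\le\Phi(\mu)+C\eta$.

**Lemma 1.** *All bounds in the table are stable. So is every Jensen bound of the form $\mathbb E\,\phi(R_1,\dots,R_m)$ with $\phi$ bounded below.* [Proof in Appendix A.1.]

The second class contains the tandem losses, of any order, through which these bounds receive PAC-Bayes guarantees.

### 3.2 Smooth Label Cover

An instance consists of a regular graph $(V,\mathcal E)$ and a map $\chi_{e,v}:[K]\to[K']$ for each edge $e$ and endpoint $v$. A labeling $j:V\to[K]$ *satisfies* $e=vv'$ if $\chi_{e,v}(j(v))=\chi_{e,v'}(j(v'))$. The following is the only hardness result we import.

**Theorem 1** ([16]; see also [17]). *For all $\beta,\gamma,\zeta\in(0,1)$ there are constants $K,K'$ for which it is NP-hard to distinguish*

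- *YES: some labeling satisfies every edge;*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with two further properties. For every $v$ and $j\ne j'$, at most a fraction $\gamma$ of the edges $e\ni v$ have $\chi_{e,v}(j)=\chi_{e,v}(j')$. Every set of at least $\beta|V|$ vertices spans at least $\beta^2|\mathcal E|/2$ edges.*

## 4 The second-order bound does not improve on Bayes

We say that $\Phi$ *collapses* if $\inf_\rho B_\Phi(\rho)=L^\star$ for every data set. Such a bound is minimized by fitting a single model, which is a convex problem. Collapse can be decided from one residual.

**Lemma 2.** *A Jensen bound collapses if and only if $\Phi[R]\ge\ell(\mathbb ER)$ for every $R$.* [Proof in Appendix A.2.]

So being tighter than the expected log-loss is not enough. The bound must sometimes prefer an ensemble to the single model with the averaged parameter.

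**Theorem 2.** *In both models, for every $\nu$ with finite second moments and every posterior $\rho$,*
$$B_{\Phi_V}(\rho)-L^\star\ \ge\ \tfrac12\big(\mathbb E_\rho L(\theta)-L^\star\big).$$
*Hence $\Phi_V$ collapses and has the same minimizers as the expected log-loss. The bounds $\Phi_T$, $\Phi_m$ for $m\ge2$, and $\Phi^\alpha$ for $\alpha>0$ do not collapse.*

A proof is given in Appendix A.3. It follows that the inequality in Lemma 3 of [1] is always an equality for these models. This is consistent with the regression experiments of [1]. Their implementation replaces the maximal likelihood by a maximum over sampled models, which changes the objective.

## 5 Every stable bound that improves on Bayes is NP-hard

One might hope to tighten $\Phi_V$ just enough to avoid collapse while keeping it tractable. Our main result rules this out.

**Theorem 3 (Dichotomy).** *In either model, let $\Phi$ be a stable Jensen bound. Either $\Phi$ collapses, or there is a constant $\varepsilon>0$ for which the following hold.*

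1. *Approximating $\inf_\rho B_\Phi(\rho)$ within $\varepsilon$ is NP-hard.*
2. *Unless NP = RP, no randomized polynomial-time algorithm outputs, on every data set, a parameter whose law $\rho$ satisfies $B_\Phi(\rho)\le\inf B_\Phi+\varepsilon$.*
3. *Suppose also that $\Phi$ is weakly continuous on the laws supported in each compact interval, as all bounds in the table are. Then, for every $p>0$, part 1 holds for the PAC-Bayes objective $B_\Phi(\rho)+KL(\rho,\mathcal N(0,I))/n^p$.*

*Proof sketch.* If $\Phi$ does not collapse, some one-dimensional problem is solved only by random parameters $S$. Stability forces a cost on all mass outside a fixed interval. We impose this problem on the linear forms $t+\langle b_v,z\rangle$, where $z$ is a sign vector and $b$ lies in the Label Cover subspace. We also put a small penalty on $t^2$.

Given a satisfying labeling, take independent copies $S,S'$. Set $t=(S+S')/2$ and put $(S-S')/2$ on each label. Every form then has exactly the law of $S$, while the variance of $t$ is halved. Without a good labeling, keeping the forms bounded makes $b$ negligible, and this saving is unavailable. The full proof is in Appendix A.4. ∎

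Part 2 does not depend on how the posterior is represented. It applies to ensembles, variational families and Markov chains alike.

## 6 Learning in polynomial time

We now restrict to linear regression and ask what efficient methods can achieve, whether or not they minimize a stable bound.

### 6.1 Randomizing the intercept is optimal

Suppose the covariates include a constant coordinate, whose coefficient is the intercept $\theta_0$. Define
$$\varphi(G)=\begin{cases}0,&0\le G\le\frac12,\\ G-\frac12-\frac12\ln(2G),&G>\frac12.\end{cases}$$

**Theorem 4 (Exact approximability).** *Consider linear regression with an intercept. Fix $G>0$ and consider the data sets on which some posterior has gain at least $G$.*

1. *Take the least-squares fit and add $\mathcal N(0,(2L^\star-1)_+)$ noise to its intercept. This posterior has gain at least $\varphi(G)$ on all of these data sets.*
2. *Let $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm outputs, on all of them, a parameter whose law has gain at least $\varphi(G)+\varepsilon$. This holds even if a posterior with two atoms is promised to have $CE\le\varepsilon$.*

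*Proof sketch.* Part 1 is a Gaussian integral. For part 2 we construct data in which one hidden parameter predicts almost every response exactly in the YES case. In the NO case, the prediction of every parameter is nearly independent of the response. Duality then shows that no mixture does noticeably better than one that ignores the covariates. Nearly Gaussian responses give the curve. The full proof is in Appendix A.5. ∎

Since $CE\ge0$, the promised two-member ensemble is almost perfect. Even so, for $G\le\frac12$ no efficient method can guarantee any fixed improvement on Bayes. For larger $G$, an optimal method is the one illustrated in the opening figure of [1], where uncertainty in the intercept compensates for underestimated noise.

### 6.2 A convex variational bound

Theorem 4 concerns the worst case, and many data sets allow more. Theorem 3 shows that a tractable bound exploiting them must be unstable. We now construct one. Let
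$$\Gamma(a,s)=\frac{a^2}{2(1+s)}+\frac s2,\qquad \Phi_\Gamma[R]=\max\big\{\Phi_\infty[R],\ \Gamma(\mathbb ER,\operatorname{Var}R)\big\}.$$
The function $\Gamma$ replaces the logarithm in the Gaussian predictive loss [7, 8] by its tangent. A similar criterion is used in covariance fitting [20].

**Theorem 5.** *$\Phi_\Gamma$ is a Jensen bound that is not stable. It is minimized by $\rho=\mathcal N(m,\Sigma)$, where $(m,\Sigma)$ solves the convex program*
$$\min_{m,\ \Sigma\succeq0}\ \mathbb E_\nu\,\Gamma\big(y-\langle x,m\rangle,\ x^\top\Sigma x\big).$$
*This program can be solved to any additive accuracy in polynomial time. Let $\hat r$ be the least-squares residual. The minimum is strictly below $L^\star$ if and only if $\mathbb E_\nu[(\hat r^2-1)xx^\top]$ has a positive eigenvalue.*

A proof is given in Appendix A.6. The matrix is the one in White's information test [21]. So this posterior strictly beats the Bayesian limit whenever the data are overdispersed in some direction.

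## 7 Discussion

The suboptimality of Bayes identified in [1] is real, but removing it has a computational cost. Among stable Jensen bounds there is no intermediate regime: a bound becomes NP-hard as soon as it can improve on a single model. The tractable bound of Theorem 5 escapes by rewarding variance carried arbitrarily far into the tails. This lets a Gaussian posterior be optimal, and gives a computational reason to design bounds for a variational family.

Our lower bounds are worst-case statements in growing dimension, so they do not exclude good performance on benign data. They concern model averages and not arbitrary predictors. The constant in Theorem 3 can be very small, and we obtain the sharp constant only for the cross-entropy itself. It remains open to find the sharp curve for each PAC$^m$ bound, and to identify covariate distributions that make optimal averaging efficient.

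## Broader impact

This work is theoretical. It cautions against reading the output of an ensemble method as the optimum of its objective, or reading a lack of diversity as evidence that the model is adequate.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\mu=(1-\eta)\mu'+\eta\mu''$ with $\Phi(\mu)\le B$. All constants below may depend on $B$ and $\Phi$.

If $\Phi=\mathbb E\phi(R_1,\dots,R_m)$ with $\phi\ge-M$, then
$$(1-\eta)^m(\Phi(\mu')+M)\le\Phi(\mu)+M,$$
which gives stability. This covers $\Phi_1$ and $\Phi_m$. It also covers $\Phi_V$, whose kernel is $\ell(r_1)-\frac14(f(r_1)-f(r_2))^2$.

For every Jensen bound we have $\mathbb E_\mu f\ge e^{-B}$. Passing from $\mu$ to $\mu'$ changes $\mathbb Ef$ and $\mathbb Ef^2$ by at most $\eta$. On the region $\mathbb Ef\ge e^{-B}/2$, both $\Phi_\infty$ and $h(\mathbb Ef)\operatorname{Var}f$ are Lipschitz functions of these two moments. So $\Phi_\infty$ is stable.

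Also $h(\mathbb Ef)\operatorname{Var}f\le1$, so $\Phi_T(\mu)\le B$ implies $\Phi_1(\mu)\le B+1$. Stability of $\Phi_T$ now follows from that of $\Phi_1$. Finally, a convex combination of nonnegative stable bounds is stable. ∎

### A.2 Proof of Lemma 2

Residuals are affine. So if $\Phi[R]\ge\ell(\mathbb ER)$ for all $R$, then $B_\Phi(\rho)\ge L(\mathbb E_\rho\theta)\ge L^\star$. Point masses give $\inf B_\Phi\le L^\star$.

Conversely, suppose $\Phi[R]<\ell(a)$ with $a=\mathbb ER$. Take $d=1$, one observation with residual $a+\theta$, and $k$ observations with residual $a-\theta/k$. Then $L'(0)=0$, so $L^\star=\ell(a)$. Let $\rho$ be the law of $R-a$. Using $\Phi\le\Phi_1$ and $\ell''\le1$,
$$(k+1)\big(B_\Phi(\rho)-L^\star\big)\le\Phi[R]-\ell(a)+\frac{\operatorname{Var}R}{2k}.$$
This is negative for large $k$. ∎

### A.3 Proof of Theorem 2

Put $J=\Phi_1[R]-\ell(\mathbb ER)$. In linear regression $J=\frac12\operatorname{Var}R$. Since $|f'|\le e^{-1/2}$, we get $\frac12\operatorname{Var}f(R)\le J/e$.

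In logistic regression, $\ell(r)-\ell(a)-\ell'(a)(r-a)$ is the KL divergence between Bernoulli laws with means $f(a)$ and $f(r)$. Pinsker's inequality with $a=\mathbb ER$ gives $J\ge2\operatorname{Var}f(R)$.

In both cases $\Phi_V[R]\ge\frac12\Phi_1[R]+\frac12\ell(\mathbb ER)$. Averaging over $\nu$ and using $L(\mathbb E_\rho\theta)\ge L^\star$ proves the inequality. Together with $B_{\Phi_V}\le\mathbb E_\rho L$, it shows that the two objectives have the same minimizers.

For the other bounds we apply Lemma 2 and let $s\to\infty$.

Let $R=0$ with probability $s^{-3}$, and $R=-s$ otherwise. Then $J\le\frac12\operatorname{Var}R\le1/(2s)$. Moreover $\mathbb Ef\sim s^{-3}f(0)$ and $\operatorname{Var}f\sim s^{-3}f(0)^2$, and $h(p)\sim1/p$ as $p\to0$. So $\Phi_1-\Phi_T\to f(0)>0$, and $\Phi_T$ does not collapse. Neither does $\Phi^\alpha$, because $\Phi_1-\Phi^\alpha\ge\alpha(\Phi_1-\Phi_T)$.

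Now let $R$ be uniform on $\{-s,-2s\}$ and let $m\ge2$. Keeping only the better of the first two samples gives
$$\Phi_m[R]\le\ln m+\tfrac34\ell(-s)+\tfrac14\ell(-2s).$$
For large $s$ this is below $\ell(-3s/2)$. The leading terms are $\frac78s^2<\frac98s^2$ in linear regression and $\frac54s<\frac32s$ in logistic regression. ∎

### A.4 Proof of Theorem 3

We need three preliminary results. The first extracts a one-dimensional problem from $\Phi$.

**Lemma A.1.** *Suppose $\Phi$ is stable and does not collapse. There are rationals $\kappa\in(0,\frac12]$, $\omega$ and $U>0$, and constants $g,\Delta>0$, with the following property. For $\kappa\le\lambda\le\kappa+g/U^2$ define*
$$\psi(\lambda)=\inf\big\{\Phi[\omega+S]+\lambda\mathbb ES^2:\ |S|\le U\big\}.$$

*(a) Every square-integrable $S$, with $\eta=\mathbb P(|S|>U)$, satisfies*
$$\Phi[\omega+S]+\lambda\mathbb E[S^2\mathbf 1_{|S|\le U}]+\kappa U^2\eta\ \ge\ \psi(\lambda)+\eta.$$

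*(b) Every $S$ with $|S|\le U$ that comes within $g$ of the infimum has $\operatorname{Var}S\ge\Delta$.*

*Proof.* By Lemma 2, some $R$ has $\Phi[R]<\ell(\mathbb ER)$. By stability, this persists when $R$ is conditioned on a large enough interval. So assume $R$ is bounded, and put $a=\mathbb ER$.

Choose $\kappa$ with $\Phi[R]+\kappa\operatorname{Var}R<\ell(a)$. For $\omega=a+\ell'(a)/(2\kappa)$, the convex function $\ell(r)+\kappa(r-\omega)^2$ is minimized at $a$. Hence
$$\Phi[R]+\kappa\mathbb E(R-\omega)^2<\psi_0:=\min_r\{\ell(r)+\kappa(r-\omega)^2\}.$$
Both sides are continuous in $\omega$, so we may take $\omega$ rational. Let $3g$ be their difference.

Put $B=\ell(\omega)+1$ and let $C$ be given by Assumption 1. Choose $U$ with $|R-\omega|\le U$ and $\kappa U^2\ge BC+C+2B+1$.

(a) Suppose the inequality fails. Since $\psi(\lambda)\le\ell(\omega)$, each of the three nonnegative terms on the left is at most $B$. In particular $\eta\le1/C\le\frac12$. Let $S'$ be $S$ conditioned on $|S|\le U$. Stability and $(1-\eta)^{-1}\le1+2\eta$ give
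$$\psi(\lambda)\le\Phi[\omega+S']+\lambda\mathbb ES'^2\le\Phi[\omega+S]+\lambda\mathbb E[S^2\mathbf 1_{|S|\le U}]+(C+2B)\eta.$$
As $C+2B+1\le\kappa U^2$, the inequality holds after all.

(b) The choice $R-\omega$ shows that $\psi(\lambda)\le\psi_0-2g$. Let $f_0=\min_{|s|\le U}f(\omega+s)$. Since $\Phi\ge\Phi_\infty$ and $f$ is 1-Lipschitz,
$$\Phi[\omega+S]\ge\ell(\omega+\mathbb ES)-\sqrt{\operatorname{Var}S}/f_0.$$
Adding $\lambda\mathbb ES^2\ge\kappa(\mathbb ES)^2$, we find that $S$ satisfies $\psi_0-g\ge\psi_0-\sqrt{\operatorname{Var}S}/f_0$. Take $\Delta=(gf_0)^2$. ∎

The second result shows that ordinary observations can imitate a quadratic penalty, for every Jensen bound.

**Lemma A.2.** *For all $U,\delta>0$ there are rationals $o$, $c>0$ and $w>0$ such that*
$$Q[S]:=w\big(\Phi[o+cS]+\Phi[o-cS]-2\ell(o)\big)$$
*satisfies $Q[S]\ge\mathbb E\min(S^2,U^2)-\delta$ for all $S$, and $Q[S]\le\mathbb ES^2+\delta$ when $|S|\le U$.*

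*Proof.* From $\Phi_\infty\le\Phi\le\Phi_1$ and $-\ln z\ge1-z$ we get $\mathbb Eq_-(S)\le Q[S]\le\mathbb Eq_+(S)$, where
$$q_+(s)=w\big(\ell(o+cs)+\ell(o-cs)-2\ell(o)\big),\qquad q_-(s)=w\Big(2-\frac{f(o+cs)+f(o-cs)}{f(o)}\Big).$$
Let $c\to0$ with $wc^2\ell''(o)\to1$. Uniformly on $[-U,U]$,
$$q_+(s)\to s^2,\qquad q_-(s)\to\big(1-\ell'(o)^2/\ell''(o)\big)s^2.$$

In linear regression take $o=0$, so that $\ell'(o)=0$. In logistic regression $\ell'(o)^2/\ell''(o)=e^{-o}$, and we first fix $o>0$ with $e^{-o}U^2\le\delta/2$.

In both cases $q_-$ is even and nondecreasing in $|s|$. For the logistic model this holds because $f'$ is even and decreasing on $[0,\infty)$, so $f'(o-cs)\ge f'(o+cs)$ for $s\ge0$. The lower estimate on $[-U,U]$ therefore extends to $q_-(s)\ge\min(s^2,U^2)-\delta$ on $\mathbb R$. ∎

For a Label Cover instance, let $\mathcal W$ be the space of $b=(b_v)_{v\in V}$, with $b_v\in\mathbb R^K$, such that
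$$\sum_{j:\,\chi_{e,v}(j)=i}b_{v,j}=\sum_{j:\,\chi_{e,v'}(j)=i}b_{v',j}\qquad\text{for all }e=vv',\ i\in[K'].\tag{1}$$
We call the index sets in these sums *fibres*. A satisfying labeling gives an element of $\mathcal W$ whose blocks are the unit vectors $e_{j(v)}$. By Gaussian elimination, a subset of the entries of $b$ serves as coordinates on $\mathcal W$, and the other entries are rational linear forms in them.

Write $\operatorname{avg}$ for a uniform average, and set
$$H(b)=\operatorname{avg}_v\ \|b_v\|_2^2\,\mathbf 1_{\|b_v\|_1\le1}\ \in[0,1].$$
The third result is a variant of the decoding in [16, 17].

**Lemma A.3.** *Take $\gamma=\beta^4/32$ and $\zeta=\beta^6/16$ in Theorem 1. In the NO case, $H(b)\le2\beta$ for all $b\in\mathcal W$.*

*Proof.* Let $V'=\{v:\|b_v\|_1\le1,\ \|b_v\|_\infty\ge\beta\}$. Since $\|b_v\|_2^2\le\|b_v\|_1\|b_v\|_\infty$, it suffices to show $|V'|<\beta|V|$. Suppose not.

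Call an edge $e$ *bad* at $v\in V'$ if
$$\sum_{j\ne j':\ \chi_{e,v}(j)=\chi_{e,v}(j')}|b_{v,j}b_{v,j'}|>\beta^2/4.$$
The mean of this sum over $e\ni v$ is at most $\gamma$. So at most a fraction $\beta^2/8$ of these edges are bad at $v$, and at most $\beta^2|\mathcal E|/4$ edges are bad anywhere. Hence at least $\beta^2|\mathcal E|/4$ edges inside $V'$ are bad at neither endpoint.

Let $e=vv'$ be such an edge. The fibre at $v$ containing a largest entry of $b_v$ has squared sum at least $3\beta^2/4$. By (1), so does the matching fibre at $v'$, whose sum of squares is therefore at least $\beta^2/2$. As $\|b_{v'}\|_1\le1$, that fibre contains an entry of magnitude at least $\beta^2/2$.

Label each $v\in V'$ uniformly at random from $\{j:|b_{v,j}|\ge\beta^2/2\}$, a nonempty set of size at most $2/\beta^2$. Each edge above is satisfied with probability at least $\beta^4/4$. So some labeling satisfies a fraction $\beta^6/16$ of all edges, a contradiction. ∎

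*Proof of Theorem 3.* Assume $\Phi$ does not collapse. Fix constants in the following order. None of them depends on the instance.

1. Take $\kappa,\omega,U,g,\Delta$ from Lemma A.1.
2. Take a rational $\beta\in(0,1)$ with $\beta\le\Delta/(16U^2)$, and take $K$ from Theorem 1 with the parameters of Lemma A.3.
3. Take a positive rational $\tau\le\min\{\kappa,\ g/U^2,\ 2^{-K}/U^2\}$, and write $\psi=\psi(\kappa+\tau)$.
4. Take $\delta=\min\{g,\tau\Delta/24\}$, and take $Q$ from Lemma A.2.

**The data set.** The parameter is $\theta=(t,b)\in\mathbb R\times\mathcal W$. For $v\in V$ and $z\in\{\pm1\}^K$ let $S_{v,z}=t+\langle b_v,z\rangle$. Define
$$A(\rho)=\operatorname{avg}_{v,z}\big(\Phi[\omega+S_{v,z}]+\kappa Q[S_{v,z}]\big)+\tau Q[t].$$
Up to an additive constant, this is a positive rational combination of values of $\Phi$ at affine functions of $\theta$. Its total weight is the constant $W=1+2w(\kappa+\tau)$. By repeating observations, we obtain in polynomial time a data set with
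$$B_\Phi(\rho)=\big(A(\rho)+2w(\kappa+\tau)\ell(o)\big)/W.$$

**Upper bound in the YES case.** Let $S$ come within $\delta$ of the infimum $\psi$, and let $S'$ be an independent copy. Given a satisfying labeling $j$, let $\rho$ be the law of
$$t=\frac{S+S'}2,\qquad b_v=\frac{S-S'}2\,e_{j(v)}.$$
Each $S_{v,z}$ equals $S$ or $S'$. Also $|t|\le U$ and $\mathbb Et^2=\mathbb ES^2-\frac12\operatorname{Var}S$. Lemma A.1(b), Lemma A.2 and $\kappa+\tau\le1$ give
$$A(\rho)\le\psi+2\delta-\tau\Delta/2.\tag{2}$$

**Lower bound for every instance.** Lemma A.1(a) and Lemma A.2 give, for every $S$,
$$\Phi[\omega+S]+\kappa Q[S]\ge\psi-\kappa\delta+\mathbb E\big[\mathbf 1_{|S|>U}-\tau S^2\mathbf 1_{|S|\le U}\big].$$
Thus $A(\rho)\ge\psi-\delta+\mathbb E_\rho\operatorname{avg}_vD_v$, where
$$D_v=\operatorname{avg}_z\big(\mathbf 1_{|S_{v,z}|>U}-\tau S_{v,z}^2\mathbf 1_{|S_{v,z}|\le U}\big)+\tau\min(t^2,U^2).$$

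Note that $\max_z|S_{v,z}|=|t|+\|b_v\|_1$. If this exceeds $U$, then $D_v\ge2^{-K}-\tau U^2\ge0$. Otherwise $D_v=-\tau\|b_v\|_2^2$, because $\operatorname{avg}_zS_{v,z}^2=t^2+\|b_v\|_2^2$. Therefore every posterior satisfies
$$A(\rho)\ge\psi-\delta-\tau U^2\,\mathbb E_\rho H(b/U).\tag{3}$$

**Part 1.** In the NO case, (3) and Lemma A.3 give $\inf A\ge\psi-\tau\Delta/6$. In the YES case, (2) gives $\inf A\le\psi-5\tau\Delta/12$. So the two cases are separated, in terms of $\inf B_\Phi$, by a fixed interval of length $\tau\Delta/(4W)$. Take $\varepsilon=\tau\Delta/(10W)$.

**Part 2.** Let $\rho$ be $\varepsilon$-optimal in the YES case. Comparing (2) and (3) gives $\mathbb E_\rho H(b/U)\ge\Delta/(4U^2)\ge4\beta$. As $H\le1$, one draw from $\rho$ has $H(b/U)>2\beta$ with probability at least $2\beta$. This event can be checked in polynomial time and never occurs in the NO case. A sampler would therefore give NP = RP.

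**Part 3.** The KL term is nonnegative, so the bound in the NO case persists. The posterior in (2) is supported in $[-U,U]^d$. It produces at most five residual laws, none of which depends on the instance.

Convolve this posterior with the uniform law on a centred cube of side $\varrho\le1$. The covariates have polynomial bit length. So we can choose $\ln(1/\varrho)$ polynomial and move every residual by less than any prescribed constant. By continuity, we can make $B_\Phi$ increase by at most $\varepsilon/10$.

The new posterior has density at most $\varrho^{-d}$, so its KL divergence from the prior is at most $d\ln(1/\varrho)+O(d)$. Repeating the whole data set polynomially many times leaves $B_\Phi$ unchanged and makes $KL/n^p\le\varepsilon/10$. The gap still exceeds $2\varepsilon$. ∎

### A.5 Proof of Theorem 4

For $R\sim\mathcal N(a,s)$, a Gaussian integral gives
$$\Phi_\infty[R]=\frac{a^2}{2(1+s)}+\frac12\ln(1+s).\tag{4}$$
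With $s=(2L^\star-1)_+$, the posterior of part 1 therefore has gain $\varphi(L^\star)$. Since $CE\ge0$, we have $L^\star\ge G$. Part 1 follows because $\varphi$ is nondecreasing.

For part 2, let $\mathcal W'$ be the space of pairs $(t,b)$ with $b\in\mathcal W$ and $\sum_jb_{v,j}=t$ for every $v$. Let $\delta\le\frac12$ be the reciprocal of an integer, and choose an integer $k$ with $(1-\delta)^k\le\delta$. Apply Theorem 1 with $\beta=\delta$, $\zeta=\delta^2/(2k^2)$ and any $\gamma$.

Define a random linear form on $\mathcal W'$ by $\Lambda=2K^2\langle z,b_v\rangle$. Here $v$ is uniform and the $z_j$ are independent. Each $z_j$ equals $0$ with probability $1-\delta$, and is otherwise uniform on $\{1,\dots,1/\delta\}$.

**Lemma A.4.** *The form $\Lambda$ has the following properties.*

*(a) On every instance, $\mathbb E\Lambda^2\ge\delta t^2/2$ for all $(t,b)\in\mathcal W'$.*

*(b) In the YES case, some $(1,b)\in\mathcal W'$ has $\mathbb P(\Lambda\ne0)=\delta$.*

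*(c) In the NO case, $\mathbb P(|\Lambda|<|t|)\le3\delta$ for all $(t,b)\in\mathcal W'$.*

*Proof.* For (b) take $b_v=e_{j(v)}$. For the other parts assume $t\ne0$, and let $I_v=\{j:|b_{v,j}|\ge|t|/K^2\}$. This set is nonempty.

Condition on $v$ and on the support of $z$, and suppose the support contains some $j\in I_v$. As $z_j$ varies, the values of $\Lambda$ are at least $2|t|$ apart. So $|\Lambda|<|t|$ has conditional probability at most $\delta$. This gives $\mathbb P(|\Lambda|\ge|t|)\ge\delta(1-\delta)$, which proves (a). It also gives $\mathbb P(|\Lambda|<|t|\mid v)\le2\delta$ whenever $|I_v|>k$.

For any edge $vv'$, the common fibre sums in (1) add up to $t$, and at most $K$ of them are nonzero. One of them has magnitude at least $|t|/K$, so its two fibres meet $I_v$ and $I_{v'}$.

Suppose at least $\delta|V|$ vertices had $|I_v|\le k$. Labeling each uniformly from $I_v$ would then satisfy an expected fraction at least $\delta^2/(2k^2)$ of the edges. This is impossible in the NO case, and (c) follows. ∎

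Let $\mu$ be a centred law on finitely many rationals, with rational weights and variance $s^2>0$. Call a function $u>0$ on its support a *certificate* if
$$\mathbb E_\mu[u(y)f(y-a)]\le1\quad\text{for all }a\in\mathbb R.$$
For a data set whose responses have law $\mu$, put $F(\theta)=\mathbb E_\nu[u(y)f(r(\theta))]$. By Jensen's inequality, every posterior satisfies
$$CE(\rho)\ge\mathbb E_\mu\ln u-\ln\mathbb E_\rho F(\theta).\tag{5}$$

**Lemma A.5.** *Fix $\mu$, a certificate $u$ and $\eta>0$. There is a polynomial-time reduction from Label Cover to data sets with an intercept and response law $\mu$ such that:*

- *on every instance, $s^2/2-\eta\le L^\star\le s^2/2$;*
- *in the YES case, a posterior with two atoms has $CE\le\eta$;*
- *in the NO case, $F(\theta)\le1+\eta$ for all $\theta$.*

*Proof.* The parameter is $(\theta_0,t,b)\in\mathbb R\times\mathcal W'$. Draw independently $y\sim\mu$, the form $\Lambda$, and $Z$ uniform on $\{-N,\dots,N\}$. The observation has response $y$, and its covariate is the linear form
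$$\langle x,\theta\rangle=\theta_0+yt+Z\Lambda.$$
For constant $\delta$ and $N$, this distribution is uniform on a data set of polynomial size. Let $Y=\max|y|$ and $M=\max u$.

Since $y$ and $Z$ are centred, Lemma A.4(a) gives
$$2L(\theta)=\theta_0^2+(1-t)^2s^2+\mathbb EZ^2\,\mathbb E\Lambda^2\ge(1-t)^2s^2+\frac{\delta N^2}6t^2.$$
The minimum of the right side over $t$ tends to $s^2$ as $N\to\infty$. Also $L(0)=s^2/2$.

In the YES case, put mass $1-\delta$ on the parameter of Lemma A.4(b), with $\theta_0=0$, and mass $\delta$ on the origin. The first atom has zero residual whenever $\Lambda=0$. Hence
$$CE\le-\ln(1-\delta)+\delta\big(\ln(1/\delta)+Y^2/2\big).$$

In the NO case, fix $\theta$, $y$ and a form with $|\Lambda|\ge|t|$. We claim that
$$\mathbb E_Z\big|f(y-\theta_0-yt-Z\Lambda)-f(y-\theta_0-Z\Lambda)\big|\le\frac{Y+1}N.\tag{6}$$
This is clear if $t=0$. Otherwise each difference is at most the integral of $|f'|$ over an interval of length $|yt|\le Y|\Lambda|$. These $2N+1$ intervals are translates by consecutive multiples of $\Lambda$, so no point lies in more than $Y+1$ of them. Since $\int|f'|=2$, (6) follows.

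The variable $\theta_0+Z\Lambda$ is independent of $y$, so the certificate gives $\mathbb E[u(y)f(y-\theta_0-Z\Lambda)]\le1$. With (6) and Lemma A.4(c), we obtain
$$F(\theta)\le1+M\big(3\delta+(Y+1)/N\big).$$
Choose $\delta$ small, and then $N$ large. ∎

*Proof of Theorem 4, part 2.* We first find $\mu$ and a certificate $u$ with
$$s^2/2>G,\qquad s^2/2-\mathbb E_\mu\ln u\le\varphi(G)+\varepsilon/4.\tag{7}$$

If $G<\frac12$, let $y=\pm s$ with equal probability, for a rational $s\in(\sqrt{2G},1]$. The constant $u=e^{s^2/2}$ is a certificate, because $\cosh(sa)e^{-a^2/2}\le1$.

If $G\ge\frac12$, take $\sigma^2$ slightly above $2G$. Let $\mu$ have weights proportional to $e^{-y^2/2\sigma^2}$ on $\frac1m\mathbb Z\cap[-m,m]$, and let $u_0(y)=\sigma e^{y^2/2\sigma^2}$. As $m\to\infty$, uniformly in $a$,
$$\mathbb E_\mu[u_0(y)f(y-a)]=\frac{\sigma\sum_yf(y-a)}{\sum_ye^{-y^2/2\sigma^2}}\le\frac{\sigma(m\sqrt{2\pi}+1)}{(1+o(1))\,m\sigma\sqrt{2\pi}}=1+o(1).$$
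Moreover $s^2\to\sigma^2$ and $s^2/2-\mathbb E_\mu\ln u_0\to\varphi(\sigma^2/2)$. Fix a large $m$, round the weights symmetrically to close rationals, and rescale $u_0$ into a certificate. Continuity of $\varphi$ gives (7).

Apply Lemma A.5 with $\eta\le\varepsilon/4$ and $2\eta\le s^2/2-G$. In the YES case the two-atom posterior has gain at least $G$ and $CE\le\varepsilon$, so the promise holds.

Suppose an algorithm then draws from a posterior $\rho$ with gain at least $\varphi(G)+\varepsilon$. By (7), $CE(\rho)\le\mathbb E_\mu\ln u-3\varepsilon/4$. By (5), $\mathbb E_\rho F\ge1+3\varepsilon/4$. Since $F\le M$, one draw has $F>1+\varepsilon/2$ with probability at least $\varepsilon/(4M)$.

In the NO case every parameter has $F\le1+\varepsilon/4$. The function $F$ can be evaluated to any fixed accuracy in polynomial time, so the algorithm would give NP = RP. ∎

### A.6 Proof of Theorem 5

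We have $\Gamma(a,s)\le(a^2+s)/2$, so $\Phi_\infty\le\Phi_\Gamma\le\Phi_1$. By (4) and $\ln(1+s)\le s$, the bound $\Phi_\Gamma$ equals $\Gamma$ on Gaussian laws. Replacing a posterior by the Gaussian with the same mean and covariance therefore cannot increase $B_{\Phi_\Gamma}$. This gives the stated program.

The program is convex because $a^2/(1+s)$ is jointly convex and both arguments of $\Gamma$ are affine in $(m,\Sigma)$. We may restrict it to the span of the covariates. Where the objective is at most $L^\star$, every observation has $s\le2nL^\star$ and $a^2\le2nL^\star(1+2nL^\star)$. So the minimum is attained, in a ball whose radius has polynomial bit length. The ellipsoid method finds it to any additive accuracy in polynomial time.

At the least-squares fit with $\Sigma=0$, the objective equals $L^\star$ and its gradient in $m$ vanishes. Its gradient in $\Sigma$ is $\frac12\mathbb E_\nu[(1-\hat r^2)xx^\top]$. By convexity, this point is optimal exactly when that matrix is positive semidefinite.

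Finally, let $R\sim\mathcal N(3,1)$ and delete the tails $\{|R-3|>k\}$, which have mass $\eta$. As $k\to\infty$, the mean is unchanged and the variance falls by $(1+o(1))k^2\eta$. Since $\partial_s\Gamma(3,1)=-\frac58$, the bound rises by at least $(\frac58+o(1))k^2\eta$. This is not $O(\eta)$, so $\Phi_\Gamma$ is not stable. ∎
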